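# Exact Approximation Thresholds for Large Robust Decomposable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust decomposable Markov decision process (MDP) consists of $N$ little MDPs that share budgets and whose transition probabilities are chosen adversarially from uncertainty sets. We determine how well it can be controlled in polynomial time when $N$ is large and the horizon and state spaces are arbitrary. We assume nonnegative rewards and costs, polyhedral uncertainty sets, and a cost-free action in every state. We also assume that no little MDP can use more than a fixed multiple $\kappa$ of its equal share of a budget. Guarantees hold up to an additive term of order $\sqrt N$ times the largest total reward of one little MDP.

For any fixed number $k$ of budget constraints, the approximation threshold equals the worst-case gap $\gamma(k,\kappa)$ of the Lagrangian relaxation. A randomized policy comes arbitrarily close to this ratio, approximating the optimal value within a smaller ratio is PSPACE-hard, and a polynomial-time policy with a smaller ratio would imply NP = RP. We prove
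$$\gamma(1,\kappa)=\inf_{y>0}\,(1+1/y)\ln(1+\kappa y),\qquad \gamma(k,\kappa)=\Theta\big(k\ln(1+\kappa/k)\big).$$
With a separate budget in every period, the threshold is exactly $\kappa$. The lower bounds hold for identical little MDPs with arbitrarily narrow uncertainty intervals.

*Keywords:* Markov processes, Robust dynamic programming, Lagrangian relaxation, Computational complexity

## 1. Introduction

A school district must divide its money without knowing precisely how each school will respond. Dimitrov, Dimitrov and Chukova (2014) model this task as a robust decomposable MDP. They show that a Lagrangian relaxation separates into one small problem per school and bounds the optimal value from above, and they derive a funding policy from it. They give no performance guarantee for the bound or the policy, and they leave open whether optimal policies can be computed tractably.

When transition probabilities are known, such relaxations typically become exact as the number of schools grows. One might hope that a large district is also easy in the robust model. We show that it is not, and we determine exactly how much must be lost.

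The answer depends on $\kappa$, the largest multiple of an equal share of a budget that one school can absorb. Our results assume nonnegative rewards and that a school can always be left unfunded. They concern fixed $\kappa$ and large $N$. Our contributions are 1) a polynomial-time policy that approaches the worst-case gap of the relaxation, for any fixed number of budgets and any horizon, 2) a proof that no efficient method has a better ratio, under standard complexity assumptions, and 3) the value of this ratio, in closed form for one budget and up to an absolute constant for several.

We also settle the original model, in which every year has its own budget. There, no efficient policy has a better worst-case ratio than fully funding a $1/\kappa$ fraction of the schools and ignoring the others. Merging the annual budgets into one improves the threshold exponentially.

| Budget structure | Threshold | $\kappa=2$ | $\kappa=10$ | $\kappa=100$ |
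|---|---|---|---|---|
| One budget per period | $\kappa$ | 2 | 10 | 100 |
| One budget for the whole horizon | $\gamma(1,\kappa)$ | 2 | 4.56 | 7.46 |

Section 2 describes the model in words and Section 3 reviews related work. Section 4 gives the notation and states the results. Section 5 constructs the policy and evaluates its ratio. Section 6 proves the hardness results, and Section 7 concludes.

## 2. The Model

We keep the vocabulary of Dimitrov et al. (2014). Each school is a *little MDP*, with proficiency levels as states and funding levels as actions. Every period, the *district* chooses an action for each school. An adversary, *nature*, then selects each school's transition probabilities from an uncertainty set, and the schools move independently. Nature may base its selection on the history of the whole district.

Only the budgets link the schools. An *annual* budget can be spent in one period only, as in the original model. A *pooled* budget can be spent at any time. We cover both by allowing each budget to be charged in any period.

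Nature can do something that independent noise cannot. It can wait until the district has invested in some schools and then make all of them expensive at once. Averaging over more schools does not remove this risk, and a fixed price for money does not capture it. Our question is: *What fraction of the optimal worst-case reward can a large district secure with polynomial computation?*

## 3. Related Work

Meuleau et al. (1998) study MDPs coupled by per-period and global resource constraints, and Adelman and Mersereau (2008) compare relaxations of weakly coupled problems. With known transitions, Brown and Smith (2020) obtain an $O(\sqrt N)$ optimality gap for finite-horizon selection problems. Zhang et al. (2025) treat fully heterogeneous arms under average reward.

Iyengar (2005) and Nilim and El Ghaoui (2005) develop robust dynamic programming for one MDP. For coupled MDPs, Caro and Das Gupta (2022) show that robust index policies need not be optimal. Killian et al. (2022) use reinforcement learning to minimize regret in restless bandits with interval uncertainty. Schnitzer et al. (2026) reformulate and relax the nonconvex optimization over product uncertainty sets, working on the joint state space. We know of no earlier tight approximation ratio for robust decomposable MDPs.

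Papadimitriou and Tsitsiklis (1999) prove that restless bandits are PSPACE-hard even with known transitions. They activate one arm at a time, so $\kappa$ grows with $N$. Kitamura et al. (2026) prove NP-hardness for a single MDP with several robust constraints. Grüne et al. (2026) prove PSPACE-completeness of exact multistage robust combinatorial problems. In our instances each individual decision is negligible, one budget constraint suffices, and the hardness factor is tight.

Several of our ideas have precedents. Turning the gap of a relaxation into both an algorithm and a hardness result follows the pattern of Raghavendra (2008). Our policy resembles threat-based online trading (El-Yaniv et al., 2001) and successive halving (Karnin et al., 2013). Condon et al. (1997) use interactive proofs to show PSPACE-hardness of approximation. Our reduction uses the protocol of Shamir (1992) and Shen (1992), one-pass verification by fingerprints (Lipton, 1990; Condon, 1993), and the halving predictor (Littlestone, 1988). It also uses online price updates (Zinkevich, 2003; Balseiro et al., 2023), and its repeated hashing with fresh keys resembles interactive authentication (Gemmell and Naor, 1993).

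## 4. Mathematical Formulation of the Model

### 4.1. Notation

For a vector $x\ge0$, we write $x[j]$ for a coordinate and $|x|$ for the sum of the coordinates.

There are $N$ little MDPs, $T$ periods and $k$ budgets. Little MDP $i$ has a finite state set, an initial state $s^i_1$ and finite action sets. In period $t$, action $a$ in state $s$ earns $r^i_t(s,a)\ge0$ and costs $c^i_t(s,a)\in\mathbb R^k_+$. Discounting can be included in the rewards. The uncertainty set $\mathbb P^i_{s,a}$ is a nonempty polytope of distributions of the next state. We choose units so that every budget equals $N$, and we assume the following.

* **(A1)** Every state has a *free* action, of zero cost, in every period.
* **(A2)** Along any possible path of one little MDP, the total reward is at most $R$ and the total charge to each budget is at most $\kappa$.

Throughout, $\kappa>1$ is a fixed rational. Instances are given explicitly with rational data, and with $N$ and $T$ in unary. Let $\mathcal I(k,\kappa)$ be the class of instances with $k$ budgets. Let $\mathcal A(\kappa)$ be the class with annual budgets: the number of budgets is unrestricted, but each is charged in only one period.

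Both players may randomize and use the history. A policy $\pi$ must respect every budget on every path. Its value $W(\pi)$ is the infimum of its expected total reward over nature's strategies, and $V=\sup_\pi W(\pi)$. A *polynomial-time policy* is a randomized algorithm that reads the instance and then plays such a policy in polynomial time.

### 4.2. The Lagrangian bound

For prices $\mu\in\mathbb R^k_+$, put $v^{i,\mu}_{T+1}=0$ and
$$v^{i,\mu}_t(s)=\max_a\Big[r^i_t(s,a)-\mu\cdot c^i_t(s,a)+\min_{p\in\mathbb P^i_{s,a}}p\cdot v^{i,\mu}_{t+1}\Big].\tag{1}$$
These values are nonnegative by (A1), and for rational $\mu$ they are computable in polynomial time. Define
$$w(\mu)=\frac1N\sum_i v^{i,\mu}_1(s^i_1),\qquad L=N\inf_{\mu\ge0}\big(|\mu|+w(\mu)\big).$$
For annual budgets, $L$ is the bound of Dimitrov et al. (2014, Lemmas 4.1 and 4.2), with the multipliers optimized jointly for the initial state.

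**Lemma 4.1.** *$V\le L\le NR$.*

*Proof.* If nature uses the minimizers in (1), the expected reward minus the priced cost is at most $Nw(\mu)$ under every policy. The priced cost is at most $N|\mu|$, so $V\le L$. Taking $\mu=0$ gives $L\le NR$. □

### 4.3. Main results

**Definition 4.2.** A class of instances has *threshold* $\gamma$ if the following hold for every sufficiently small $\varepsilon>0$.

* **(a)** There are a constant $C$ and a polynomial-time policy with $W(\pi)\ge(1/\gamma-\varepsilon)L-CR\sqrt N$ on every instance of the class.
* **(b)** For every $N$, some instance has $L\ge(1-\varepsilon)N$ and $V\le(1/\gamma+\varepsilon)N$.
* **(c)** It is PSPACE-hard to distinguish $V\ge(1-\varepsilon)N$ from $V\le(1/\gamma+\varepsilon)N$.
* **(d)** Unless NP = RP, no polynomial-time policy has $W(\pi)\ge(1/\gamma+\varepsilon)V-R\cdot o(N)$ on every instance.

We require (b)–(d) to hold already for identical little MDPs with $R=\kappa$. The constant $C$ depends only on the class and $\varepsilon$, so it is independent of the horizon and the state spaces.

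Part (d) needs its own proof, because a policy could perform well without being able to compute its value.

**Theorem 4.3.** *For every fixed $k\ge1$, the class $\mathcal I(k,\kappa)$ has a threshold $\gamma(k,\kappa)$.*

**Theorem 4.4.** *For every $k\ge1$,*
$$\frac k{24}\ln\Big(1+\frac{2\kappa}k\Big)\le\gamma(k,\kappa)\le\inf_{y>0}\Big(k+\frac1y\Big)\ln(1+\kappa y)\le2k\ln\Big(1+\frac\kappa k\Big).$$
*For $k=1$, the middle inequality is an equality.*

By elementary calculus, $\gamma(1,\kappa)=\kappa$ exactly when $\kappa\le2$, and $\gamma(1,\kappa)=\ln\kappa+\ln\ln\kappa+1+o(1)$ as $\kappa\to\infty$.

**Theorem 4.5.** *The class $\mathcal A(\kappa)$ has threshold $\kappa$. Parts (b)–(d) need only one budget per period.*

Appendix B shows that the lower bounds survive when every transition probability is known to within any fixed positive tolerance.

## 5. Solving the Model

We first reduce every instance to one finite game that does not involve its horizon or states. Suppose $L=N$, and let a group of little MDPs follow the optimal actions for prices $\lambda$. If their average cost is $d$, then up to noise their average reward is at least $1-|\lambda|+\lambda\cdot d$. Nature can make the group expensive, but at positive prices it must also make it valuable. The game keeps only this fact.

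### 5.1. The overrun game

Fix an integer $n\ge1$. The set of *contracts* is
$$\Lambda=\{\lambda\in(\mathbb Z_+/n)^k:|\lambda|\le1\},$$
and contract $\lambda$ has payoff function $h_\lambda(d)=1-|\lambda|+\lambda\cdot d$.

The game $\Gamma_n$ starts with vectors $D_\lambda=0\in\mathbb R^k$. The district picks masses $x_\lambda\ge0$ with sum at most 1. Nature then makes a sequence of *requests* $(\lambda,j)$, each allowed only if $D_\lambda[j]<\kappa$. After a request, the district may lower any of the masses. It then pays $x_\lambda\kappa/n$ from budget $j$, and $D_\lambda[j]$ rises by $\kappa/n$.

Nature may stop in place of any request, and the district then receives $\sum_\lambda x_\lambda h_\lambda(D_\lambda)$. The district's payments from each budget must total at most 1 on every request sequence.

Let $g_n$ be the largest payoff the district can guarantee. There are finitely many request sequences, so $g_n$ is the value of a finite linear program. Fix a rational optimal strategy, and let $x_{\min}$ be the smallest positive mass it uses. Placing mass $1/\kappa$ on $\lambda=0$ shows $g_n\ge1/\kappa$. Stopping at once shows $g_n\le1$.

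**Lemma 5.1.** *Let demands $d_\lambda\in[0,\kappa]^k$ increase from zero, continuously or by jumps of at most $\kappa/n$ per coordinate. Whenever $D_\lambda[j]<\kappa$ and $D_\lambda[j]-d_\lambda[j]\le\kappa/n$, make the request $(\lambda,j)$ before the demands rise further, and answer it with the optimal strategy. Then at all times*
$$\sum_\lambda\int x_\lambda\,\mathrm d\big(d_\lambda[j]\big)\le1\quad\text{for every }j,\tag{2}$$
$$U:=\sum_\lambda x_\lambda h_\lambda(d_\lambda)\ge g_n-2\kappa/n.\tag{3}$$
*In (2), a jump is weighted by the mass in force when it occurs.*

*Proof.* The rule maintains $d_\lambda[j]\le D_\lambda[j]\le d_\lambda[j]+2\kappa/n$. Every increase in demand is therefore covered by requests that were already paid, at masses no smaller than the current one. This gives (2). Nature could stop at any time, so $\sum_\lambda x_\lambda h_\lambda(D_\lambda)\ge g_n$. Since $|\lambda|\le1$ and the masses sum to at most 1, (3) follows. □

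### 5.2. The policy

Fix a rational $\delta\in(0,1/2]$ and suppose $N\ge n/x_{\min}$. The policy runs $\Gamma_n$ alongside the real process.

1. Find the largest multiple $\ell$ of $R/N$ in $[0,R]$ such that $w(\ell\lambda)\ge\ell(1-|\lambda|)$ for all $\lambda\in\Lambda$.
2. Independently assign each little MDP to group $\lambda$ with probability $(1-\delta)x_\lambda$, using the initial masses. Assigned little MDPs are *active* and the others are *retired*. Set all $d_\lambda=0$.
3. In each period, choose the actions by giving the little MDPs turns in a fixed order.
   * (a) Before each turn, make the requests prescribed by Lemma 5.1. When a group's mass falls from $x$ to $x'$, retire each of its active members independently with probability $1-x'/x$. Actions already chosen are kept.
   * (b) On its turn, a retired little MDP takes a free action.
   * (c) On its turn, an active member of group $\lambda$ takes a maximizing action in (1) for prices $\ell\lambda$. If this action costs $c$, add $c/(Nx_\lambda)$ to $d_\lambda$.
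   * (d) If (c) would take a coordinate of $d_\lambda$ above $\kappa$, *abort* instead, and use free actions on this and all later turns.

For fixed $k,\kappa,n,\delta$, this takes polynomial time. The jumps of $d_\lambda$ are at most $\kappa/(Nx_{\min})\le\kappa/n$, so Lemma 5.1 applies. Actual spending is $N$ times the left side of (2). The budgets therefore hold on every path.

**Lemma 5.2.** *The policy satisfies $W(\pi)\ge(1-\delta)(g_n-2\kappa/n)L-CR\sqrt N$, where $C$ depends only on $k,\kappa,n,\delta$.*

*Proof.* We may assume $g_n\ge2\kappa/n$. The cases $N<n/x_{\min}$ are covered by using free actions and enlarging $C$. Every $\ell\le L/N$ passes the test in step 1, by the definition of $L$. Hence $N\ell\ge L-R$.

Fix a strategy of nature and a group $\lambda$ of positive initial mass, and put $\mu=\ell\lambda$. Reveal assignments, retirement draws, turns and transitions one little MDP at a time. Stop all processes below just before $x_\lambda$ becomes zero or the policy aborts, if either happens.

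Let $Z_i=1$ before $i$ is assigned. Afterwards, let $Z_i=1/((1-\delta)x_\lambda)$ if $i$ is active in group $\lambda$, and $Z_i=0$ otherwise. When the mass changes, update $Z_i$ at the draw for $i$. Then $Z_i$ is a martingale bounded by $B=2/x_{\min}$, so its expected squared increments sum to at most $B^2$.

*The probability of aborting.* Let $K_i$ be the cost vector incurred so far by $i$. Define $M_j$ by
$$\frac{N d_\lambda[j]}{1-\delta}+\sum_iZ_i\big(\kappa-K_i[j]\big)=N\kappa+M_j.$$
The left side starts at $N\kappa$ and is unchanged by turns and transitions. Thus $M_j$ is a martingale with $\mathbb E M_j^2\le N\kappa^2B^2$.

Suppose an action of cost $c$, for a member $i$ of this group, causes an abort in coordinate $j$. By (A2), $\kappa-K_i[j]\ge c[j]$. The left side is then at least
$$\frac N{1-\delta}\Big(d_\lambda[j]+\frac{c[j]}{Nx_\lambda}\Big)>\frac{N\kappa}{1-\delta},$$
so $M_j>N\kappa\delta$. By Chebyshev's inequality and a union bound, the policy aborts with probability at most $k|\Lambda|B^2/(N\delta^2)$.

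*The reward.* Let $X_i$ be the reward collected by $i$ plus its continuation value. The continuation value is $v^{i,\mu}_t(s)$ before its turn in period $t$, and $\min_p p\cdot v^{i,\mu}_{t+1}$ between its turn and its transition. By (A1) and (A2), $0\le X_i\le R$.

While $Z_i>0$, a turn of cost $c$ raises $X_i$ by exactly $\mu\cdot c$, and a transition does not lower it in conditional expectation. So $X_i$, stopped when $Z_i$ vanishes, is a submartingale in $[0,R]$. The conditional variance of each increment is at most the conditional expected increase of $X_i^2$. The expected sum of these variances is therefore at most $R^2$.

Now consider
$$Y=\sum_iZ_iX_i-\frac{N\mu\cdot d_\lambda}{1-\delta}.$$
It starts at $Nw(\mu)$ and is unchanged by turns. Its drift is zero at draws and nonnegative at transitions. Hence $Y\ge Nw(\mu)+M^\lambda$ for a martingale $M^\lambda$ starting at zero. Draws and transitions each contribute at most $NR^2B^2$ to $\mathbb E(M^\lambda)^2$.

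Suppose there is no abort and the final mass $x_\lambda$ is positive. The members still active at the end have earned
$$(1-\delta)x_\lambda\sum_iZ_iX_i\;\ge\;(1-\delta)N\ell\,x_\lambda h_\lambda(d_\lambda)-|M^\lambda|,$$
where we used $w(\mu)\ge\ell(1-|\lambda|)$. A group of final mass zero earns at least the right side trivially. Summing over groups and applying (3) gives
$$W(\pi)\ge(1-\delta)(g_n-2\kappa/n)N\ell-|\Lambda|RB\sqrt{2N}-NR\,\frac{k|\Lambda|B^2}{N\delta^2}.$$
Together with $N\ell\ge L-R$, this proves the lemma. □

### 5.3. A matching instance

The overrun game can itself be written as a little MDP, $H_n$. Here and below, "nature chooses" means that the uncertainty set contains all distributions on the listed successors.

In the first period of $H_n$, the district picks a contract $\lambda$ at no cost. The state records $\lambda$, the time, and a vector $D$ that starts at zero. For each of the next $kn|\Lambda|+1$ periods, nature chooses one of three kinds of signal.

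* *Wait.* Nothing happens.
* *Pay $j$*, allowed if $D[j]<\kappa$. The district either pays $\kappa/n$ from budget $j$, adding this amount to $D[j]$, or quits permanently with no reward.
* *Stop*, which is compulsory in the last period. The little MDP earns $h_\lambda(D)$ and ends.

Assumptions (A1) and (A2) hold with $R=\kappa$.

**Lemma 5.3.** *For $N$ copies of $H_n$, we have $L\ge(1-k\kappa/n)N$. For at most $N$ copies sharing budgets of size $N$, we have $V\le g_nN$.*

*Proof.* If $|\mu|\ge1$, then $|\mu|+w(\mu)\ge1$. Otherwise, round $\mu$ down to a contract $\lambda$ and always pay. The reward minus the priced cost is
$$1-|\lambda|+(\lambda-\mu)\cdot D\ge1-|\mu|-k\kappa/n.$$
This proves the first claim.

For the second, fix a policy. Nature can act out any request sequence of $\Gamma_n$. For request $(\lambda,j)$, it sends *pay $j$* to the copies with contract $\lambda$ and *wait* to the others. After the last request, it stops all copies.

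After each prefix of the sequence, let $Nx_\lambda$ be the expected number of copies with contract $\lambda$ that have not quit. These masses form a strategy for $\Gamma_n$. Its payments and payoff are the policy's expected spending and reward divided by $N$. It is therefore feasible, and some request sequence holds its payoff to at most $g_n$. □

Apply Lemma 5.2 to copies of $H_{n'}$ with $n'>k\kappa$, and let $N\to\infty$ and then $\delta\to0$. By Lemma 5.3,
$$(g_n-2\kappa/n)(1-k\kappa/n')\le g_{n'}.$$
Thus $\limsup g_n\le\liminf g_n$, and we may define
$$1/\gamma(k,\kappa)=\lim_{n\to\infty}g_n.$$
Lemmas 5.2 and 5.3, with $n$ large and $\delta$ small, prove parts (a) and (b) of Theorem 4.3.

### 5.4. Evaluating the threshold

*Proof of Theorem 4.4.* Put $F(y)=(k+1/y)\ln(1+\kappa y)$ and $f=y/\ln(1+\kappa y)$.

First suppose $f\le1$. Use the single contract $\lambda$ obtained by rounding down $y/(1+ky)$ in every coordinate. Keep its mass at $f/(1+y|D_\lambda|)$, where $D_\lambda$ includes the current request. The payments from any budget are at most
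$$\int_0^\kappa\frac f{1+yu}\,\mathrm du=1.$$
Also $h_\lambda(D)\ge(1+y|D|)/(1+ky)-k\kappa/n$. The payoff is therefore at least $1/F(y)-k\kappa/n$, and $\gamma\le F(y)$.

The values of $y$ with $f>1$ form an interval $(y_0,\infty)$. On this interval,
$$yF'(y)=\frac{\kappa(1+ky)}{1+\kappa y}-\frac1f>0.$$
These values do not lower the infimum. If $y_0=0$, the infimum is $F(0+)=\kappa\ge\gamma$. In all cases $\gamma\le\inf F\le F(1/k)$, which gives both upper bounds.

Now let $k=1$ and $\rho=\inf F\le\kappa$. For $s\in[0,1]$, apply Lemma 5.1 to the demands
$$d_0(s)=\rho s,\qquad d_1(s)=0,\qquad d_\lambda(s)=\frac{1-\lambda}\lambda\big(e^{\rho\lambda s}-1\big)\quad(0<\lambda<1).$$
They stay in $[0,\kappa]$, because $d_\lambda(1)\le\kappa$ is equivalent to $\rho\le F(\lambda/(1-\lambda))$. Each satisfies $d_\lambda'=\rho\,h_\lambda(d_\lambda)$. By (2) and (3),
$$1\ge\rho\int_0^1U(s)\,\mathrm ds\ge\rho\,(g_n-2\kappa/n).$$
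Hence $\gamma(1,\kappa)\ge\rho$. The lower bound for general $k$ is proved in Appendix A. □

For one budget, a single price thus suffices. As $n\to\infty$, the mass in the strategy above decays exponentially in the money spent. Each dollar the district spends removes a fixed small fraction of the schools still in the program.

### 5.5. Annual budgets

*Proof of Theorem 4.5, parts (a) and (b).* Select the $\lfloor N/\kappa\rfloor$ little MDPs with the largest values $v^{i,0}_1(s^i_1)$. Let them follow (1) with zero prices, and give the others free actions. This is feasible by (A2), and it earns at least $\lfloor N/\kappa\rfloor w(0)\ge L/\kappa-R$.

For (b), take $Q>\lceil\kappa\rceil$ periods after an initial one. For each little MDP, the district first vetoes $\lceil\kappa\rceil$ of these periods, and nature chooses one of the rest. In the chosen period, paying $\kappa$ earns 1. There are no other rewards.

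Given $\mu$, vetoing the most expensive periods leaves prices of at most $|\mu|/\kappa$. So $w(\mu)\ge1-|\mu|$ and $L\ge N$. On the other hand, some period is vetoed for at most $\lceil\kappa\rceil N/Q$ copies. Nature sends all other copies there, and at most $N/\kappa$ of them can be funded. Hence $V\le(1/\kappa+\lceil\kappa\rceil/Q)N$. □

## 6. Computational Hardness

In both gap instances, nature succeeds by treating many copies alike at the same time. We now build a little MDP whose copies nature can synchronize only by proving a quantified Boolean formula. We then show that, without synchronization, the district earns almost $N$.

### 6.1. Synchronization requires a proof

We use the protocol for IP = PSPACE in the following form.

**Lemma 6.1** (Shamir, 1992; Shen, 1992). *From a closed quantified Boolean formula $\varphi$, one can compute in polynomial time a number of rounds, a degree bound $\nu$ and an arithmetic circuit, all of polynomial size, with the following properties over any finite field $\mathbb F$ of characteristic two. In each round, a prover sends $\nu+1$ elements of $\mathbb F$ and receives a challenge in $\mathbb F$. A transcript is accepted if all outputs of the circuit vanish on it.*

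1. *If $\varphi$ is true, the prover has a strategy that is accepted for all challenges.*
2. *If $\varphi$ is false, each partial transcript awaiting a challenge determines at most $\nu$ lucky challenges, and every accepted transcript contains a lucky challenge.*

The messages are coefficients of univariate polynomials. A challenge is lucky if the polynomial sent is incorrect but agrees with the correct one at that point.

**Lemma 6.2.** *Fix $\eta>0$. Given formulas $\varphi_1,\dots,\varphi_M$ and a nonempty set $G\subseteq\{0,\dots,M\}$, one can construct in polynomial time a polynomially bounded integer $q$ and a little MDP without costs or rewards. Its first action includes a guess in $G$. It ends either released or holding one of $q^2$ labels. For any $N\ge q$ copies, the following hold.*

1. *If $\varphi_u$ is true, nature can give all unreleased copies the same label, while the expected fraction released is at most $\eta+p_u$. Here $p_u$ is the expected fraction of copies with guess $u$.*
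2. *If $o\in G$ and $\varphi_u$ is false for every $u\ne o$, the district can ensure that no label is held by more than $\eta N$ copies.*

*Proof.* Let $\mathbb F$ have $q=2^b$ elements, with $q$ chosen below.

*Construction.* The district first picks a guess and a seed $\xi\in\mathbb F$. Nature then chooses, one bit per period, a word
$$\sigma_1,z_1,\dots,\sigma_J,z_J\in\mathbb F.$$
It may give different words to different copies. Before each bit of a *key* $z_t$, the district's action is a prediction of that bit.

The element $\sigma_1$ is read as an index $u$. The subsequent $\sigma_t$ are read as the prover's messages for $\varphi_u$. The key following the last element of a message serves as the challenge. After the transcript, the $\sigma_t$ list claimed values for the two operands of each gate of the circuit, and these determine the gate's claimed output. Padding makes $J$ independent of $u$.

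Consider the equations saying that each claimed operand equals its source and that each circuit output is zero. A source is a transcript element, a constant or the claimed output of another gate. Let $e_0,\dots,e_{E-1}$ be the residuals of these equations, padded with zeros so that $E$ is independent of $u$. They all vanish exactly when the transcript is accepted and the operands are correct.

The *fingerprint* is $\sum_\alpha e_\alpha\xi^\alpha$. It is an affine function of the word's elements and the claimed gate outputs, with coefficients depending only on $u$, $\xi$ and the position. It can therefore be accumulated in one pass with a constant number of field registers.

The little MDP also computes, from $z_0=\omega_0=0$,
$$\omega_t=z_{t-1}+\omega_{t-1}z_t+\sigma_tz_t^2.\tag{4}$$
At the end, a copy is released if any of the following occurred:

* $\sigma_1$ is not an index in $\{1,\dots,M\}$, or it equals the guess;
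* for some key, at most $b/4$ of the $b$ predictions were wrong;
* the fingerprint is nonzero.

Otherwise its label is $(z_J,\omega_J)$. The state holds the time, the guess, the index, a flag, a counter, the bits of the element being read and a constant number of field elements. The state space is therefore polynomial in $q$ and the input size.

Let $\nu$ be the largest degree bound among the formulas, and put $\theta=q^{-1/10}$. Choose a polynomially bounded $q>M$ with
$$2/\theta^2+\nu\le q^{1/4},\qquad J\theta+2E/q\le\min\{\eta,\eta^2\}.$$

*Proof of 1.* Nature sends one word to all copies. It announces $u$, draws the bits of the keys independently and uniformly, and supplies honest messages and operands. All fingerprints vanish and all copies compute the same pair $(z_J,\omega_J)$.

For each copy and key, the number of wrong predictions is binomial with parameters $b$ and $1/2$. By Hoeffding's inequality, a copy is released through its predictions with probability at most $Je^{-b/8}\le J\theta\le\eta$. The only other released copies are those that guessed $u$.

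*Proof of 2.* The district guesses $o$ for every copy. It spreads the seeds evenly, so each is used at most $2N/q$ times.

Just before key $t$, copy $i$ has the polynomial $f_i(z)=z_{t-1}+\omega_{t-1}z+\sigma_tz^2$, formed from its own word. Call $z\in\mathbb F$ *crowded* if more than $\theta^2N^2$ ordered pairs $(i,i')$ satisfy $f_i\ne f_{i'}$ and $f_i(z)=f_{i'}(z)$. Two distinct such polynomials agree at no more than two points, so at most $2/\theta^2$ elements are crowded.

Let $B_i$ consist of the crowded elements and, if $z_t$ is a challenge for an index other than $o$, the lucky challenges of copy $i$. Then $|B_i|\le2^{b/4}$. The district predicts each bit by a majority vote of the elements of $B_i$ that agree with the bits seen so far. Each wrong prediction removes at least half of them. If $z_t\in B_i$, there are at most $b/4$ wrong predictions and the copy is released. An unreleased copy therefore never receives a crowded key or a lucky challenge.

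We count ordered pairs of unreleased copies with the same label, allowing $i=i'$.

Suppose the two words differ. If the copies agree on $(z_t,\omega_t)$ and have the same polynomial before key $t$, then by (4) they agree on $\sigma_t$ and on $(z_{t-1},\omega_{t-1})$. Working backwards from $J$, we find a $t$ at which they receive the same key $z$, with $f_i\ne f_{i'}$ and $f_i(z)=f_{i'}(z)$. This $z$ is not crowded. If $n_z$ copies receive $z$ as key $t$, the number of such pairs is at most
$$\min\{\theta^2N^2,n_z^2\}\le\theta Nn_z.$$
Summing over $z$ and $t$ gives at most $J\theta N^2$ pairs.

Suppose the two words are equal. The word of an unreleased copy concerns a false formula and has no lucky challenge. By Lemma 6.1 it is not accepted, so some residual is nonzero. Fewer than $E$ seeds give it a zero fingerprint. At most $2EN/q$ unreleased copies share this word, so there are at most $2EN^2/q$ such pairs in total.

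Altogether at most $\eta^2N^2$ pairs share a label. No label is therefore held by more than $\eta N$ copies. □

### 6.2. The value of synchronization

Append $q^2$ consecutive time windows to the little MDP of Lemma 6.2, one per label. A released copy earns 1 at no cost. Any other copy idles until the window of its label.

In the *pooled construction*, it runs $H_n$ in that window, and all windows share the same $k$ budgets. In the *annual construction*, a window is one period with its own budget, in which paying $\kappa$ earns 1. These instances lie in $\mathcal I(k,\kappa)$ and $\mathcal A(\kappa)$ respectively, with $R=\kappa$.

Take $\eta\le1/\kappa$. In the annual construction, put $g=1/\kappa$ and $\zeta=0$. In the pooled construction, put
$$g=g_n,\qquad\zeta=\kappa\eta+\kappa\sqrt{k\eta}+k\kappa/n.$$

**Lemma 6.3.** *In case 1 of Lemma 6.2, every policy has $W(\pi)\le(g+\eta+p_u)N$. In case 2, $V\ge(1-\zeta)N$.*

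*Proof.* In case 1, all unreleased copies meet in one window. In the annual construction, at most $N/\kappa$ of them are funded. In the pooled construction, condition on the history before that window and apply Lemma 5.3. The released copies add at most $(\eta+p_u)N$ in expectation.

In case 2, window $l$ holds $m_lN$ copies with $m_l\le\eta$. In the annual construction, all of them can be funded.

In the pooled construction, the district serves the windows in order for as long as every budget has at least $\kappa\eta N$ left. It maintains a vector $\lambda_l$ in $\Delta=\{\lambda\ge0:|\lambda|\le1\}$, starting at zero. In window $l$, it gives every copy the contract obtained by rounding $\lambda_l$ down, and it always pays.

Let $Nc_l$ be the spending in this window and let $G_l=c_l-m_l\mathbf 1$. Each coordinate of $G_l$ has absolute value at most $\kappa m_l$. The window's reward divided by $N$ is at least
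$$m_l+\lambda_l\cdot G_l-m_lk\kappa/n.$$
Let $\lambda_{l+1}$ be the Euclidean projection of $\lambda_l+\tau G_l$ onto $\Delta$, where $\tau=1/(\kappa\sqrt{k\eta})$. For any $\lambda^*\in\Delta$, telescoping $\|\lambda_l-\lambda^*\|^2$ over the served windows gives
$$\sum_l(\lambda^*-\lambda_l)\cdot G_l\le\frac1{2\tau}+\frac\tau2\sum_l\|G_l\|^2\le\kappa\sqrt{k\eta}.$$
The served windows therefore earn at least $N$ times
$$\sum_l(m_l+\lambda^*\cdot G_l)-\kappa\sqrt{k\eta}-k\kappa/n.$$

If every window is served, take $\lambda^*=0$ and add the reward of the released copies. Otherwise some budget $j$ has $\sum_lc_l[j]>1-\kappa\eta$. Take $\lambda^*$ to be the $j$th unit vector, so that $m_l+\lambda^*\cdot G_l=c_l[j]$. In both cases the total reward is at least $(1-\zeta)N$. □

### 6.3. Hardness of values and policies

*Proof of parts (c) and (d) of Theorems 4.3 and 4.5.* Let $\gamma$ be the claimed threshold. By fixing $n$ large and $\eta$ small, we can make $g+\eta$ arbitrarily close to $1/\gamma$ and $\zeta$ arbitrarily small.

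For (c), take $M=1$ and $G=\{0\}$, so that $p_1=0$. By Lemma 6.3, a true formula gives $V\le(g+\eta)N$ and a false one gives $V\ge(1-\zeta)N$. Deciding the truth of a quantified Boolean formula is PSPACE-complete.

For (d), suppose a polynomial-time policy has the stated guarantee. Take $M=2\lceil4/\varepsilon\rceil$ and $G=\{1,\dots,M\}$. If exactly one formula $\varphi_u$ is true, both cases of Lemma 6.3 apply, with $o=u$. They give
$$(1/\gamma+\varepsilon)(1-\zeta)-o(1)\le W(\pi)/N\le g+\eta+p_u.$$
For suitable fixed $n$ and $\eta$, and for $N\ge q$ above a constant, this forces $p_u\ge\varepsilon/2$.

The guesses are made in the first period, so they can be sampled without simulating nature. Sample them repeatedly and keep the indices whose average frequency is at least $\varepsilon/4$. At most $M/2$ indices are kept. With polynomially many samples, $u$ is among them except with exponentially small probability.

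We use this to decide whether a Boolean formula $\psi$ is satisfiable. Maintain a list of at most $M/2$ distinct assignment prefixes of equal length, starting with the empty prefix. Extend each by 0 and by 1. For each extension, write a quantified formula stating that $\psi$ is satisfiable and that its lexicographically first satisfying assignment begins with this extension. Pad to $M$ formulas with false ones, and shorten the list by the sampling procedure.

If $\psi$ is satisfiable and the correct prefix is on the list, exactly one of these formulas is true. With high probability, the correct prefix thus survives every step. At the end, test the remaining assignments and accept only if one satisfies $\psi$. This puts satisfiability in RP. □

## 7. Discussion and Conclusion

Under (A1) and (A2), the Lagrangian relaxation of a robust decomposable MDP can remain loose however many schools there are. Its worst-case gap is nevertheless the exact limit of polynomial-time computation, both for a fixed number of budgets and for annual budgets. Under standard complexity assumptions, no richer value function approximation or other efficient method can improve that ratio. Pooling the annual budgets of one resource neither increases $\kappa$ nor lowers the optimal value, and it lowers the threshold from $\kappa$ to roughly $\ln\kappa$.

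These results have limits. The hard instances have growing horizons and state spaces, so they do not rule out good policies for short plans or structured schools. The constant $C$ may be large, and we make no claim about small districts. Our ratios require nonnegative rewards and change if rewards are shifted by a constant.

A closed form for $\gamma(k,\kappa)$ with $k\ge2$ remains open. So does the threshold when money may be saved but not borrowed, which gives $T$ nested constraints. We have also not treated rewards that couple the schools, such as the equity objectives proposed by Dimitrov et al. (2014).

## Appendix A. The Lower Bound for Several Budgets

We prove the first inequality of Theorem 4.4. Put $P=\ln(1+2\kappa/k)$. We apply Lemma 5.1 to demands built in $I$ stages, numbered $i=I-1,\dots,0$. Stage $i$ lasts at most $t_i=(P/3)(2/3)^i$, so the total elapsed time $s$ stays below $P$.

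Let $U_0$ be the value of $U$ at the start of a stage. Since $|\lambda|\le1$, some budget $j$ satisfies
$$\sum_\lambda x_\lambda h_\lambda(d_\lambda)\,\lambda[j]\le U_0/k.$$
Call a contract *cheap* if $\lambda[j]\le2/k$. By Markov's inequality, the other contracts contribute at most $U_0/2$ to $U$. During the stage, raise $d_\lambda[j]$ at rate $(k/2)e^s$ for every cheap contract, and leave all other demands fixed.

Every demand stays at most $(k/2)(e^P-1)=\kappa$. Each $h_\lambda(d_\lambda)$ starts at no more than 1 and grows at rate at most $e^s$, so it never exceeds $e^s$. The left side of (2) for budget $j$ therefore grows at a rate of at least $k/2$ times the contribution of the cheap contracts to $U$. By (2), this contribution is at most $2/(kt_i)$ at some moment within time $t_i$. End the stage at such a moment.

The contribution of the other contracts has not increased, so now $U\le U_0/2+2/(kt_i)$. Initially $U\le1$. After all stages,
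$$g_n-\frac{2\kappa}n\le U\le2^{-I}+\sum_{i\ge0}2^{-i}\frac2{kt_i}=2^{-I}+\frac{24}{kP}.$$
Letting $I$ and $n$ grow gives $\gamma(k,\kappa)\ge kP/24$. □

## Appendix B. Narrow Uncertainty Sets

**Proposition B.1.** *Fix a rational $\delta\in(0,1/2]$. Parts (b)–(d) of Theorems 4.3 and 4.5 hold even if every transition is either deterministic or a toss between two states, with probability constrained only to lie in $[1/2-\delta,1/2+\delta]$.*

*Proof.* In all our lower-bound instances, nature freely chooses a successor. Encode its choices by strings of $a$ bits, with every string representing some allowed successor. After each original action, insert cost-free periods in which each bit is decided by the majority of an odd number $b$ of tosses. Given $\eta>0$, choose $b$ with $Tae^{-2\delta^2b}\le\eta$. The new little MDP has polynomial size and the same $R$ and $\kappa$. Write $V'$ and $L'$ for the values of the new instance.

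The decoded successors are always legal choices of the original nature. The district can ignore the inserted periods, so $V'\ge V$ and $L'\ge L$.

Conversely, let $\pi'$ be a policy for the new instance. Define a policy $\pi$ for the original instance by running $\pi'$ on a simulation. When nature chooses a successor, $\pi$ simulates tosses that favor each bit of a fixed code for it with probability $1/2+\delta$. If a bit is decoded wrongly, the copy is *spoiled*. From then on, the real copy takes free actions and the simulated copy receives fair tosses. Unspoiled copies take the actions of $\pi'$.

The simulation is a run of $\pi'$ against a legal strategy of nature, and $\pi$ spends no more than $\pi'$ does in it. By Hoeffding's inequality, each copy is spoiled with probability at most $\eta$. Hence $W(\pi)\ge W(\pi')-\eta RN$, and $\pi$ runs in polynomial time if $\pi'$ does. In particular,
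$$V\le V'\le V+\eta RN.$$
Since $R=\kappa$ is fixed and $\eta$ is arbitrary, the proofs of (b)–(d) carry over. □
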